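# The Exact Convergence Exponent of Kalman Filtering with Virtual Pose Measurements, for a Camera with Known Attitude and an Ideal IMU

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loosely coupled visual-inertial filters turn each camera frame into a pose and a covariance, and fuse these virtual measurements by Kalman updates. Li et al. proposed such a filter and analyzed one update as the number $n$ of features grows. We determine what any filter of this form can achieve over $K$ frames. We take an ideal IMU and a known constant attitude, and let the reported pose and covariance be arbitrary functions of the frame. First, if $n=o(\log K)$, the mean square error averaged over a box of positions is at least $K^{-\gamma-o(1)}$. Here $\gamma<1$ is the mass that the equilibrium measure of the possible camera and landmark depths gives to the landmark depths. If the reported positions are bounded, the error decays more slowly than every power of $K$. Second, for independent landmarks with a known density bounded below on a box, the exponent $\gamma$ is attained, while the raw pixels give error $O(1/K)$. Depth ranges of equal length give $\gamma=1/2$. Third, in the same scenes a closed-form virtual measurement asymptotically attains the Cramér–Rao bound once $n\ge C\log K$.

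## I. Introduction

### A. Background and Contributions

A modular visual-inertial system has a front end, which computes a pose and a covariance from one frame, and a back end, which fuses them with an inertial measurement unit (IMU). Li et al. [1] put this design on a statistical footing. They replace exact Bayes filtering (their Problems 1.1–1.2) by filtering with a *virtual measurement* (their Problems 2.1–2.2). This is a measurable function of the frame that is treated as a Gaussian observation of the pose. Their efficient invariant Kalman filter (EIKF) linearizes at a consistent pose computed from the frame alone.

The analysis in [1] concerns one update as $n\to\infty$. The number of features needed is set empirically, and a theoretical value is left open. A filter with a good IMU averages many frames, so errors that are negligible in one update can dominate in the end. One may hope that a better front end, with bias correction or a learned covariance, would remove them.

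We show that no front end does. Our main setting has an ideal IMU and a known constant attitude. The Kalman recursion then solves Problems 2.1–2.2 of [1] without approximation, so all loss comes from treating the virtual measurement as Gaussian. The contributions are as follows.

1. We prove the lower bound $K^{-\gamma-\varepsilon}$ for all front ends when $n\le c_\varepsilon\log K$, with an explicit geometric exponent $\gamma<1$. No smoothness, unbiasedness or moment condition is imposed. For bounded reported positions the bound becomes $K^{-\varepsilon}$.
2. We construct a front end with error $O(K^{-\gamma})$ in random scenes of known density. The exponent is therefore exact.
3. For these scenes we give an $O(n)$ front end that is asymptotically efficient when $n\ge C\log K$. The number of features that the architecture needs is thus of order $\log K$.
4. We identify positivity of the reported covariance as the obstruction. If indefinite information matrices are allowed, the same additive recursion has rate $1/K$ in these scenes for every $n$.

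### B. Links and differences with existing literature

*Loose and tight coupling.* Modular fusion is described in [2], and the advantage of using raw features is documented experimentally in [3]. The closest work is [1], which builds on the invariant filter [4] and on bias-eliminated pose estimation [5]. Our results do not contradict its single-update limit. Recent work bounds the error of a given linearized inference step [6]. We know of no earlier lower bound that covers every front end.

*Converted measurements and bias.* Debiasing converted measurements is classical in tracking [7], as is the bias caused by data-dependent covariances [8]. Long-range stereo has a similar problem [9]. Averages of local estimates have bias terms that do not decrease with the number of estimates [10], [11]. These works analyze particular local estimators. Unbiased estimation of a ratio of Gaussian means is impossible in general [12], and possible with infinite variance under a sign restriction [13]. General bias–variance inequalities appear in [14]. None of these settles our question, because data-dependent weights make the Kalman estimate a ratio of sums. Such a ratio can be consistent even when no unbiased estimator exists (Proposition 1).

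*Analytic continuation.* Complex analysis has been used to bound linear and mean-based estimators in population recovery [15] and trace reconstruction [16], [17]. That harmonic measure governs the stability of continuation is classical; see [18]. We borrow these ideas. The new steps are the treatment of arbitrary matrix weights, the use of their positivity for a camera at infinite distance, and the matching construction.

*Estimating equations.* Our efficient front end combines bias elimination [5], a correction of two-stage least squares in the spirit of Nagar [19], and sample splitting. Negative precisions are familiar from expectation propagation [20].

### C. Organization of the paper

Section II collects preliminaries, and Section III states the model and the problems. Section IV gives the lower bound, and Section V the matching updates. Section VI evaluates the exponent in examples, and Section VII concludes. Proofs are in the appendices.

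**Notation:** For $p\in\mathbb R^3$ we write $p=(p_\perp,p_3)$, and $e_3=(0,0,1)^\top$. The identity matrix is $\mathbf I$ and the Riemann sphere is $\widehat{\mathbb C}$. The variance of a vector is the trace of its covariance. Positive constants $c,C$ may change between lines and never depend on $n$ or $K$.

## II. Preliminaries

### A. Uncertainty description at a fixed attitude

A virtual measurement $(T_z,\Sigma_z)$, with $T_z=(R_z,t_z)\in SE(3)$, contributes the likelihood
$$
\exp\big(-\tfrac12\|\log(T_zT^{-1})\|^2_{\Sigma_z}\big),\qquad \|u\|_\Sigma^2=u^\top\Sigma^{-1}u .
$$
For $T=(\mathbf I,p)$,
$$
\log(T_zT^{-1})=\big(\phi,\ J(\phi)^{-1}(t_z-R_zp)\big),\qquad \phi=\log R_z, \tag{1}
$$
where $J$ is the left Jacobian of $SO(3)$. This is affine in $p$. The likelihood is therefore proportional to $\exp(-\frac12(y-p)^\top\Lambda(y-p))$ for some $y\in\mathbb R^3$ and $\Lambda\succ0$, and every such pair can occur.

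### B. Equilibrium measure

The equilibrium measure of a compact set in $\mathbb C$ is the probability measure $\nu$ on it that minimizes $\iint\log|w-w'|^{-1}\,d\nu\,d\nu$.

Let $I$ be a compact interval of positive length. Let $D\subset\mathbb R$ be nonempty and compact, with $\min D>\max I$. For $r\ge0$ smaller than this gap, let $D_r$ be the closed $r$-neighborhood of $D$ in $\mathbb C$. Let $\nu_r$ be the equilibrium measure of $I\cup D_r$.

**Definition 1 (Depth exponent).** $\gamma=\nu_0(D)$.

**Lemma 1** ([21, Chs. 3–4]).

1. $\nu_r$ is the harmonic measure of $\widehat{\mathbb C}\setminus(I\cup D_r)$ at $\infty$. It is carried by $I\cup\partial D_r$ and is absolutely continuous on $I$.
2. We have $\gamma<1$, and $\gamma=0$ if $D$ is finite. Moreover $\nu_r(D_r)\to\gamma$ as $r\downarrow0$.
3. If $U$ is holomorphic on $\widehat{\mathbb C}\setminus D$ and $r>0$, then $\log|U(\infty)|\le\int\log|U|\,d\nu_r$.

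The identification with harmonic measure is [21, Theorem 4.3.14]. Absolute continuity follows by comparison with $\widehat{\mathbb C}\setminus I$, whose harmonic measure is the arcsine law. The convergence follows from lower semicontinuity of the energy and uniqueness of its minimizer. Part 3 is subharmonicity of $\log|U|$.

### C. Estimation theory

For bounded $g$ on $\mathbb R^{2n}$ and $\mu\in\mathbb C^{2n}$, put
$$
\mathbb E_\mu g=(2\pi)^{-n}\int g(x)\exp\big(-\tfrac12(x-\mu)^\top(x-\mu)\big)\,dx .
$$
This is entire in $\mu$. For real $\mu$ it is an ordinary Gaussian expectation.

**Lemma 2 (Change of mean).** For all $L,\tau>0$ there is $c>0$ with the following property. If $n\le c\log K$, $\mu$ is real, $\mu'$ is complex and $|\mu|,|\mu'|\le L\sqrt n$, then
$$
|\mathbb E_{\mu'}g|\le K^\tau\,\mathbb E_\mu|g|+K^{-9}\sup|g|, \tag{2}
$$
$$
|\mathbb E_{\mu'}g-\mathbb E_\mu g|\le K^\tau\sqrt{\operatorname{Var}_\mu g}. \tag{3}
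$$

The proof is in Appendix A.

## III. Sensor Models and Problem Formulation

### A. State and IMU

The attitude is known and constant, and we take it to be $\mathbf I$. The initial velocity is known and the IMU is exact. The camera position at frame $k$ is then $p+d_k$, with $d_k$ known. We subtract $d_k$ from the landmarks of frame $k$ and from its reported position, so that every frame is taken from $p$.

The unknown $p$ lies in a box $\Theta=S_0\times I$, where $S_0\subset\mathbb R^2$ is a closed square.

### B. Measurement model of the camera

Frame $k$ contains $n$ known landmarks $P_{k,i}=(X_{k,i},Z_{k,i})\in S_1\times D$, where $S_1$ is another closed square. In normalized image coordinates the camera model of [1] reads
$$
z_{k,i}=h(P_{k,i},p)+\xi_{k,i},\qquad h(P,p)=\frac{X-p_\perp}{Z-p_3},
$$
with independent noises $\xi_{k,i}\sim\mathcal N(0,\sigma^2\mathbf I)$ and known $\sigma>0$. The landmarks may be deterministic, or random and independent of $p$ and the noise.

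The lower bound needs nothing more. The upper bounds use the following condition.

**Assumption 1 (Random scene).** $D$ is an interval of positive length. All landmarks are independent, with a common density $f$ that is bounded away from zero on $S_1\times D$.

### C. Problem formulation

The risk of an estimate $\hat p$ is
$$
\mathcal R=\frac1{|\Theta|}\int_\Theta\mathbb E_p|\hat p-p|^2\,dp .
$$

**Problem 1 (Raw measurements).** Minimize $\mathcal R$ over all functions of the $K$ frames.

**Definition 2 (Front end).** A front end maps the pixels of frame $k$ measurably to a position $y_k\in\mathbb R^3$ and an information matrix $\Lambda_k\succeq0$. The map may depend on $k$, $K$, the model, all landmarks and independent randomness. It may not depend on the pixels of other frames.

Start from a Gaussian prior with mean $y_0$ and information $\Lambda_0\succ0$. After $K$ updates the Kalman filter returns
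$$
\hat p=\Big(\sum_{k=0}^K\Lambda_k\Big)^{-1}\sum_{k=0}^K\Lambda_ky_k. \tag{4}
$$

**Problem 2 (Virtual measurements).** Minimize the risk of (4) over all front ends.

**Remark 1 (The EIKF).** With the attitude fixed at its known value, the update in [1, Algorithm 2] has this form. Let $q$ be the consistent position of the frame, $H$ the measurement Jacobian at $q$, $r(q)$ the residual, and $\hat\Sigma$ the estimated noise covariance. Then $\Lambda_k=H^\top\hat\Sigma^{-1}H$ and $\Lambda_ky_k=\Lambda_kq+H^\top\hat\Sigma^{-1}r(q)$.

## IV. Lower Bound for All Virtual Measurements

We bound a quantity smaller than the estimation error. Put
$$
\Delta_p=\frac{\big|\sum_{k=0}^K\Lambda_k(y_k-p)\big|}{\sum_{k=0}^K\operatorname{tr}\Lambda_k},\qquad
\mathcal R_\Delta=\frac1{|\Theta|}\int_\Theta\mathbb E_p\min(1,\Delta_p^2)\,dp .
$$
By (4), $\Delta_p\le|\hat p-p|$, and so $\mathcal R_\Delta\le\mathcal R$.

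**Theorem 1 (Lower bound).** For all $\varepsilon>0$ and $B<\infty$ there are $c>0$ and $K_0$, depending only on $\varepsilon,B,\Theta,S_1,D,\sigma$, with the following property. Let $K\ge K_0$ and $n\le c\log K$. Then, for all landmarks, priors and front ends:

(i) $\mathcal R\ge\mathcal R_\Delta\ge K^{-\gamma-\varepsilon}$.

(ii) If $|y_k|\le B$ for $0\le k\le K$, then $\mathcal R\ge\mathcal R_\Delta\ge K^{-\varepsilon}$.

The proof is in Appendix B, and its plan is as follows. An accurate filter makes the expectation of $\sum_k\Lambda_k(y_k-p)$ nearly zero on $\Theta$. Along a line of camera positions, this expectation is analytic in the camera depth except at the landmark depths. When the camera recedes to infinity, the noise-free image collapses to a point. The front end still reports positive information there, so the expectation grows linearly with distance. It must therefore be large near $D$, and this forces a large variance.

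Because the theorem concerns $\Delta_p$, it also applies to other back ends.

**Corollary 1 (Smoothing with a noisy IMU).** Let the displacements $d_k$ and the IMU data be random and independent of $p$ and the pixel noise, with all shifted landmarks in $S_1\times D$. Keep the attitude known and constant. Let $(\hat p_k)$ minimize
$$
\sum_{k=0}^K(y_k-p_k)^\top\Lambda_k(y_k-p_k)
$$
plus any motion cost that is invariant under a common translation of the positions. Here the $y_k$ are unshifted. Then, for $K,n$ as in Theorem 1, the average over $p\in\Theta$ of $\mathbb E_p\max_k|\hat p_k-p-d_k|^2$ is at least $K^{-\gamma-\varepsilon}$.

**Corollary 2 (Estimated attitude).** Let the camera be at rest at $T=(\mathbf I,p)$. Suppose that the reported poses $T_0,\dots,T_K$ lie in a fixed compact set of poses with rotation angle below $\pi$. Suppose also that the covariances $\Sigma_k$ have uniformly bounded condition numbers. Let $\hat T$ minimize $\sum_k\|\log(T_k\hat T^{-1})\|_{\Sigma_k}^2$ over $SE(3)$. Then for each $\varepsilon>0$ there is $c>0$ such that, for large $K$ and $n\le c\log K$, the average over $p\in\Theta$ of $\mathbb E_p\|\hat T-T\|_F^2$ is at least $K^{-\varepsilon}$.

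Both are proved in Appendix C.

**Remark 2 (Scope).** Theorem 1 does not cover updates that use the prediction for linearization or gating. It also does not cover fusion in other coordinates, such as inverse depth, or a later bias correction of the filter output.

## V. Updates That Attain the Limits

Throughout this section Assumption 1 holds and the prior is fixed.

### A. A front end with the optimal exponent

**Theorem 2 (Attainability).** For every $n\ge1$ there is a front end with $\Lambda_k=\mathbf I$ and $y_k$ affine in the pixels such that
$$
\sup_{p\in\Theta}\mathbb E_p|\hat p-p|^2\le CK^{-\gamma}\qquad\text{for all }K\ge1 .
$$
The front end uses the density $f$ but not the horizon $K$.

The proof is in Appendix D. The reported positions are unbounded, as Theorem 1(ii) requires. Theorems 1 and 2 together solve Problem 2 at the level of exponents:
$$
\inf_{\text{front ends}}\mathcal R=K^{-\gamma+o(1)}\qquad\text{when } n=o(\log K).
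$$

### B. Dropping positivity

Put $A(z)=[-\mathbf I\ \ z]\in\mathbb R^{2\times3}$ and $b_i=Z_iz_i-X_i$. The camera model becomes
$$
b_i-A(z_i)p=(Z_i-p_3)\xi_i. \tag{5}
$$
For a set of $\ell$ features, bias elimination as in [1], [5] gives
$$
\Lambda^{\rm s}=\sum_i\big(A(z_i)^\top A(z_i)-2\sigma^2e_3e_3^\top\big),\qquad
\eta^{\rm s}=\sum_i\big(A(z_i)^\top b_i-2\sigma^2Z_ie_3\big). \tag{6}
$$
Let $q$ be the projection of $(\Lambda^{\rm s})^{-1}\eta^{\rm s}$ onto $\Theta$, or the center of $\Theta$ if $\Lambda^{\rm s}$ is singular.

**Proposition 1 (Indefinite information).** Uniformly in $p\in\Theta$ and $0<t\le1$,
$$
\mathbb P_p\big(\Lambda^{\rm s}\text{ is singular or }|(\Lambda^{\rm s})^{-1}\eta^{\rm s}-p|>t\big)\le Ce^{-c\ell t^2}.
$$
In particular, $\mathbb E_p|q-p|^2\le C/\ell$.

This routine estimate is proved in Appendix E. With $\ell=nK$, it shows that Problem 1 has risk $O(1/(nK))$.

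The sums (6) accumulate frame by frame, just as those in (4) do. They escape Theorem 1 because the matrix contributed by a frame can be indefinite. This happens when $\sum_i|z_i-\bar z|^2<2n\sigma^2$, where $\bar z$ is the mean pixel, that is, when the image looks collapsed.

### C. An efficient front end for $n\ge C\log K$

The Fisher information of one feature is
$$
F(p)=\sigma^{-2}\,\mathbb E\big[(Z-p_3)^{-2}A(h(P,p))^\top A(h(P,p))\big].
$$
It is uniformly positive definite on $\Theta$. Fix $\lambda>0$ with $F(p)\succeq2\lambda\mathbf I$ there.

**Algorithm 1: Virtual measurement from one frame**

1. Split the features into two halves. Compute the estimate $q$ of Section V-B from each.
2. For each half $H$, take $q$ from the *other* half. With sums over $i\in H$, set
$$
W_i=\frac{A(h(P_i,q))^\top}{\sigma^2(Z_i-q_3)^2},\qquad Q=\Big(\mathbf I+\sum W_iA(h(P_i,q))\Big)^{-1},
$$
$$
M=\sum W_iA(z_i),\qquad t_i=\sigma^2\operatorname{tr}(W_i^\top QW_i),
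$$
$$
\Lambda_H=M^\top QM-\sum t_i\,e_3e_3^\top,\qquad \eta_H=M^\top Q\sum W_ib_i-\sum t_iZ_i\,e_3 .
$$
3. Add the two pairs to obtain $(\Lambda,\eta)$.
4. If $\Lambda\succeq\lambda n\mathbf I$ and $\Lambda^{-1}\eta$ is within distance $1$ of $\Theta$, report $(\Lambda^{-1}\eta,\Lambda)$. Otherwise report the center of $\Theta$ with information $\lambda n\mathbf I$.

The algorithm takes $O(n)$ operations, and its reported positions are bounded.

**Theorem 3 (Efficiency over exponentially many frames).** With Algorithm 1, for all $n\ge2$, $K\ge1$ and $p\in\Theta$,
$$
\Big|\sqrt{nK\,\mathbb E_p|\hat p-p|^2}-\sqrt{\operatorname{tr}F(p)^{-1}}\Big|\le\frac C{\sqrt n}\big(1+\sqrt K\,e^{-cn}\big).
$$
Hence there is $C_0$ such that, for $n\ge C_0\log K$, the mean square error is $1+O(n^{-1/2})$ times the Cramér–Rao bound of the raw data.

The proof is in Appendix E. Bounded front ends thus have no polynomial rate when $n=o(\log K)$, and can be asymptotically efficient when $n\ge C_0\log K$.

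## VI. Examples

The exponent can be computed exactly in several geometries.

| Camera depths $I$ | Landmark depths $D$ | $\gamma$ |
|---|---|---|
| any interval | a finite set | $0$ |
| $[0,5]$ | $[8,9]$ | $1/3$ |
| any interval | an interval of the same length | $1/2$ |
| $[0,1]$ | $[4,9]$ | $2/3$ |

The first row includes a hovering camera that keeps viewing the same $n$ landmarks. No front end then has a polynomial rate, however large the fixed number $n$ is. The third row follows by symmetry and does not depend on the distance to the scene.

For the last row, $[0,1]\cup[4,9]$ is the preimage of $[0,36]$ under $w\mapsto w(w-7)^2$. The first interval covers $[0,36]$ once and the second covers it twice. Equilibrium measure pulls back under polynomials, so the masses are $1/3$ and $2/3$. The second row is the mirror image.

The effect is specific to the camera. At a known attitude, the point-to-plane LiDAR residual of [1] is affine in $p$ with Gaussian noise, so least squares already gives an exactly Gaussian virtual position when the normals span $\mathbb R^3$.

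These results are asymptotic, and we report no experiments. In a nearby scene with many accurate features, the horizon at which Theorem 1 takes effect is extremely long, and Theorem 3 is the relevant statement.

## VII. Conclusion

For a camera with known constant attitude and an ideal IMU, we have determined the limits of Kalman filtering with virtual pose measurements in random scenes. With $o(\log K)$ features per frame, the best convergence exponent is the equilibrium mass $\gamma<1$ of the landmark depths. With $C_0\log K$ features, the Cramér–Rao bound is asymptotically attainable in linear time. The behavior within the logarithmic window remains open, as do the exact exponents for a noisy IMU and for unknown attitude with unrestricted front ends.

## Appendix A: Proof of Lemma 2

Taking the modulus of the kernel gives
$$
|\mathbb E_{\mu'}g|\le e^{|\operatorname{Im}\mu'|^2/2}\,\mathbb E_{\operatorname{Re}\mu'}|g|.
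$$
Let $d=|\operatorname{Re}\mu'-\mu|\le2L\sqrt n$. Under the mean $\operatorname{Re}\mu'$, the log-likelihood ratio against $\mu$ is $\mathcal N(d^2/2,d^2)$. It exceeds $u=d^2/2+d\sqrt{20\log K}$ with probability at most $K^{-10}$. Hence
$$
\mathbb E_{\operatorname{Re}\mu'}|g|\le e^u\,\mathbb E_\mu|g|+K^{-10}\sup|g|.
$$
This gives (2) when $c$ is small.

Under $\mu$, the ratio of the kernels at $\mu'$ and $\mu$ has mean $1$ and mean squared modulus $e^{|\mu'-\mu|^2}$. Apply Cauchy–Schwarz to its product with $g-\mathbb E_\mu g$. The left side of (3) is then at most $e^{2L^2n}\sqrt{\operatorname{Var}_\mu g}$, which suffices. ∎

## Appendix B: Proof of Theorem 1

### A. Setup

The constants will be uniform, so we may condition on the landmarks and on the auxiliary randomness. The messages
$$
m_k=(\Lambda_k,\eta_k),\qquad\eta_k=\Lambda_ky_k,
$$
are then independent under each $\mathbb P_p$. We treat the prior as a frame with a constant message. Write $m=(\Lambda,\eta)=\sum_km_k$, give pairs the Euclidean norm, and define the linear map
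$$
\psi_p(\Lambda,\eta)=\eta-\Lambda p .
$$
Then $\Delta_p=|\psi_p(m)|/\operatorname{tr}\Lambda$.

Decrease $\varepsilon$ so that $\gamma+\varepsilon<1$. Put $\delta^2=K^{-\gamma-\varepsilon}$ in case (i) and $\delta^2=K^{-\varepsilon}$ in case (ii). In both cases $K^{-1/2}\le\delta\le K^{-\varepsilon/2}$. Suppose, for a contradiction, that $\mathcal R_\Delta<\delta^2$.

Fix $r>0$ with $\nu_r(D_r)\le\gamma+\varepsilon/4$. Consider the three directions
$$
v\in\{(0,0,1),\ (s,0,1),\ (0,s,1)\}.
$$
Fix a small $s>0$ and a square of base points $x=(x_\perp,0)$ such that all the segments $\{x+wv:w\in I\}$ lie in $\Theta$. Along these lines,
$$
h(P,x+wv)=\frac{X-x_\perp-wv_\perp}{Z-w}. \tag{7}
$$
This function is holomorphic on $\widehat{\mathbb C}\setminus D$ and has the real value $v_\perp$ at $\infty$. It is uniformly bounded where $\operatorname{dist}(w,D)\ge r$. Let $L$ bound $|h|/\sigma$ there and on $\Theta$.

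Take $c$ from Lemma 2, with a small $\tau>0$ to be chosen in terms of $\varepsilon$. We apply that lemma to the pixels of one frame divided by $\sigma$. We write $a\lessapprox b$ if $a\le K^{j\tau}b$ for all large $K$, where $j$ is an absolute integer. For small $\tau$, every quantity below that is $\lessapprox\delta^2$ tends to zero.

Call $p\in\Theta$ *good* if $\mathbb E_p\min(1,\Delta_p^2)\le K^\tau\delta^2$. By Markov's inequality, all but a fraction $K^{-\tau}$ of $\Theta$ is good. We can therefore choose good points $p^1,\dots,p^4$ near the vertices of a fixed tetrahedron. By affine independence, there is a constant $\kappa\in(0,1]$ with
$$
\max_j|\psi_{p^j}(m')|\ge4\kappa\|m'\|\qquad\text{for every pair }m'. \tag{8}
$$

Multiplying all messages by one positive number changes neither $\Delta_p$ nor the $y_k$. Consider the supremum, over good $p$, of the $0.99$-quantile of $\operatorname{tr}\Lambda$. It is positive because $\Lambda_0\succ0$. It is finite because, for fixed $K$, the likelihood ratios on $\Theta$ have bounded second moments. Rescale so that it equals $1$. Then
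$$
\mathbb P_p(\operatorname{tr}\Lambda>1)\le0.01\ \text{ for all good }p,\qquad
\mathbb P_{p^*}(\operatorname{tr}\Lambda>\tfrac12)>0.01\ \text{ for some good }p^*. \tag{9}
$$

### B. No single frame dominates

Fix a good $p$ and put $u_k=\psi_p(m_k)$. With probability at least $0.98$, we have $\operatorname{tr}\Lambda\le1$ and $\Delta_p<1$, and hence $|\sum_ku_k|\le1$.

Lévy's inequality [22, Proposition 2.3] states that independent symmetric vectors satisfy
$$
\mathbb P\big(\max_k|V_k|>t\big)\le2\,\mathbb P\Big(\Big|\sum_kV_k\Big|>t\Big).
$$
Apply it with $t=2$ to $V_k=u_k-u_k'$, where $(u'_k)$ is an independent copy. Fixing a suitable value of the copy gives vectors $a_k$ with
$$
\mathbb P_p\big(\max_k|u_k-a_k|>2\big)\le0.08 .
$$
Consequently each event
$$
O_k=\Big\{\sum_{l\ne k}\operatorname{tr}\Lambda_l\le1,\quad\Big|a_k+\sum_{l\ne k}u_l\Big|\le3,\quad\max_{l\ne k}|u_l-a_l|\le2\Big\}
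$$
has probability at least $0.9$. It is independent of frame $k$.

Let $E_k(p)$ be the set of pixel values of frame $k$ for which
$$
|u_k-a_k|>4+\kappa\operatorname{tr}\Lambda_k .
$$
The events $E_k(p)\cap O_k$ are disjoint. On each of them,
$$
\Big|\sum_lu_l\Big|>1+\kappa\operatorname{tr}\Lambda_k\ge\kappa\operatorname{tr}\Lambda .
$$
Therefore
$$
0.9\sum_k\mathbb P_p(E_k(p))\le\mathbb P_p(\Delta_p\ge\kappa)\lessapprox\delta^2 .
$$
Put $E_k=\bigcup_jE_k(p^j)$. By (2),
$$
\sum_k\mathbb P_p(E_k)\lessapprox\delta^2\qquad\text{for every }p\in\Theta. \tag{10}
$$

By (9) and (10), some pixel value outside $E_k$ produces a message $m_k^\circ$ with $\operatorname{tr}\Lambda_k^\circ\le1$. Outside $E_k$, inequality (8) gives
$$
4\kappa\|m_k-m_k^\circ\|\le8+\kappa(\operatorname{tr}\Lambda_k+\operatorname{tr}\Lambda_k^\circ)\le8+2\kappa+2\kappa\|m_k-m_k^\circ\|.
$$
Thus $\|m_k-m_k^\circ\|\le5/\kappa$ there.

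Define $\tilde m_k=m_k$ outside $E_k$ and $\tilde m_k=m_k^\circ$ on $E_k$. These messages are independent, and each stays within $5/\kappa$ of a constant. Their matrices $\tilde\Lambda_k$ are positive semidefinite with bounded trace. By (10), their sum $\tilde m=(\tilde\Lambda,\tilde\eta)$ equals $m$ except with probability $\lessapprox\delta^2$.

### C. Bias and variance

Let $p$ be good. The variable $\operatorname{tr}\tilde\Lambda$ is a sum of independent variables in $[0,C]$, and it is at most $1$ with probability at least $1/2$. Its variance is at most $C$ times its mean, so Chebyshev's inequality gives
$$
\mathbb E_p\operatorname{tr}\tilde\Lambda\le C. \tag{11}
$$
By Chernoff's bound, it exceeds $C'\log K$ with probability at most $K^{-10}$.

Put $S=\psi_p(\tilde m)$ and $V=\mathbb E_p|S|^2$. Let $G$ be the event that $\tilde m=m$, $\Delta_p<1$ and $\operatorname{tr}\tilde\Lambda\le C'\log K$. Then
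$$
\mathbb P_p(G^c)\lessapprox\delta^2,\qquad \mathbb E_p[|S|^2;G]\lessapprox\delta^2 .
$$
The summands of $S$ are independent and lie within a constant of their means, so $\mathbb E_p|S|^4\le C(V^2+V)$. By Cauchy–Schwarz, for large $K$,
$$
\mathbb E_p[|S|^2;G^c]\le\sqrt{C(V^2+V)\,\mathbb P_p(G^c)}\le\tfrac12V+C'\,\mathbb P_p(G^c).
$$
Hence $V\lessapprox\delta^2$. Equivalently,
$$
|\psi_p(\mathbb E_p\tilde m)|^2+\sum_k\operatorname{Var}_p\psi_p(\tilde m_k)\lessapprox\delta^2\qquad\text{for every good }p. \tag{12}
$$

Apply (2) to the bounded functions $|\psi_{p^j}(\tilde m_k)-\mathbb E_{p^j}\psi_{p^j}(\tilde m_k)|^2$. This gives $\sum_k\operatorname{Var}_{p^1}\psi_{p^j}(\tilde m_k)\lessapprox\delta^2$ for each $j$. By (8), $\sum_k\operatorname{Var}_{p^1}\tilde m_k\lessapprox\delta^2$, and so
$$
\sum_k\sqrt{\operatorname{Var}_{p^1}\tilde m_k}\lessapprox\sqrt K\,\delta. \tag{13}
$$
Also, (11) and (12) give $\|\mathbb E_{p^1}\tilde m\|\le C$.

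### D. Continuation to a camera at infinity

By (9) and (10), $\mathbb E_{p^*}\operatorname{tr}\tilde\Lambda\ge1/400$. The three directions form a basis and $\tilde\Lambda\succeq0$, so one direction $v$ satisfies
$$
\mathbb E_{p^*}\,v^\top\tilde\Lambda v\ge c_1 \tag{14}
$$
for a constant $c_1>0$.

By Fubini's theorem, we can choose the base point $x$ so that the set
$$
I_g=\{w\in I: x+wv\text{ is good}\}
$$
misses only length $O(K^{-\tau})$ of $I$. Since $\nu_r$ is absolutely continuous on $I$, for large $K$ we have
$$
\nu_r(I_g)\ge1-\gamma-\varepsilon/2. \tag{15}
$$

Let $\mu_k(w)$ be the vector of the values (7) for frame $k$, divided by $\sigma$. Fix $w_0\in D$ and define
$$
\bar m(w)=\sum_k\mathbb E_{\mu_k(w)}\tilde m_k,\qquad U(w)=\frac{v^\top\psi_{x+wv}(\bar m(w))}{w-w_0}.
$$
The function $U$ is holomorphic on $\widehat{\mathbb C}\setminus D$. We bound it in three places.

*At infinity.* We have
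$$
U(\infty)=-\sum_k\mathbb E_{\mu_k(\infty)}\,v^\top\tilde\Lambda_kv .
$$
The means $\mu_k(\infty)$ are real, and the integrands are bounded and nonnegative. So (2) and (14) give $|U(\infty)|\gtrapprox1$.

*On $I_g$.* By (12), $|U|\lessapprox\delta$.

*Where $\operatorname{dist}(w,D)\ge r$.* Here $|U(w)|\le C\|\bar m(w)\|$. In case (i), inequalities (3) and (13), with $\sqrt K\delta\ge1$, give $|U|\lessapprox\sqrt K\delta$. In case (ii) we have $\|\tilde m_k\|\le(1+B)\operatorname{tr}\tilde\Lambda_k$, so (2) and (11) give $|U|\lessapprox1$.

Now apply part 3 of Lemma 1, using (15). In case (i),
$$
1\lessapprox\delta\,K^{(\gamma+\varepsilon/2)/2}=K^{-\varepsilon/4}.
$$
In case (ii), $1-\gamma-\varepsilon/2\ge\varepsilon/2$, so
$$
1\lessapprox\delta^{\varepsilon/2}=K^{-\varepsilon^2/4}.
$$
Both are false for large $K$ if $\tau$ is a sufficiently small multiple of $\varepsilon^2$. ∎

## Appendix C: Proofs of the Corollaries

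*Corollary 1.* Optimality under a common translation gives $\sum_k\Lambda_k(y_k-\hat p_k)=0$. Therefore
$$
\Big|\sum_k\Lambda_k(y_k-d_k-p)\Big|\le\max_k|\hat p_k-p-d_k|\,\sum_k\operatorname{tr}\Lambda_k .
$$
Condition on the displacements and the IMU data, and apply Theorem 1(i) to the pairs $(y_k-d_k,\Lambda_k)$. ∎

*Corollary 2.* Restrict the $k$th term of the cost to the true attitude. By (1), it equals $(y_k-p)^\top\Lambda_k(y_k-p)$ up to an additive constant. Compactness and the bound on the condition numbers give $|y_k|\le B$ for a constant $B$, and $\|\Sigma_k^{-1}\|\le C\operatorname{tr}\Lambda_k$.

In a neighborhood of $T$ of fixed size, the position gradient of this term is Lipschitz with constant $C\|\Sigma_k^{-1}\|$. If $\hat T$ lies in that neighborhood, the sum of these gradients vanishes at $\hat T$, and so $\Delta_p\le C\|\hat T-T\|_F$. If it does not, $\|\hat T-T\|_F$ is bounded below. In both cases $\min(1,\Delta_p)\le C\|\hat T-T\|_F$. Apply Theorem 1(ii) with $\varepsilon/2$. ∎

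## Appendix D: Proof of Theorem 2

### A. An extremal function

The domain $\widehat{\mathbb C}\setminus(I\cup D)$ is doubly connected. Let $\varphi$ map it conformally onto an annulus $\rho<|\varphi|<1$, with $I$ corresponding to the inner circle. The map extends continuously to each side of the two slits.

Such a map is unique up to rotation, so we can arrange that $\varphi(\bar w)=\overline{\varphi(w)}$. In particular, $\varphi(\infty)$ is real. The function $\log|\varphi|/\log\rho$ is the harmonic measure of $I$, so Lemma 1 gives $|\varphi(\infty)|=\rho^{1-\gamma}$.

For an integer $j\ge0$, put
$$
\Psi_j=\varphi^j+(\rho^2/\varphi)^j .
$$
The two boundary values of $\varphi$ at a point of $I$ are conjugate and have modulus $\rho$, so their product is $\rho^2$. Hence $\Psi_j$ is continuous across $I$. By Morera's theorem, it is holomorphic on $\widehat{\mathbb C}\setminus D$.

We have $|\Psi_j|\le2$ everywhere and $|\Psi_j|\le2\rho^j$ on $I$. At $\infty$ the two terms have the same sign, so $|\Psi_j(\infty)|\ge\rho^{j(1-\gamma)}$.

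For frame $k$, take the least $j$ with $\rho^j\le k^{-1/2}$, and set $\Phi_k=\Psi_j/\Psi_j(\infty)$. Then
$$
\sup_I|\Phi_k|\le Ck^{-\gamma/2},\qquad\sup|\Phi_k|\le Ck^{(1-\gamma)/2}. \tag{16}
$$
Since $\Phi_k(\infty)=1$, Cauchy's formula on a contour shrinking to $D$ gives
$$
\int_D\frac{g_k(t)}{t-w}\,dt=1-\Phi_k(w),\qquad g_k(t)=-\frac1\pi\operatorname{Im}\Phi_k(t+i0). \tag{17}
$$

### B. The front end

The functions $1,X_1,X_2$ are linearly independent on $S_1$. So there are bounded functions $\alpha:S_1\to\mathbb R$ and $\beta:S_1\to\mathbb R^2$ with
$$
\int\alpha=1,\qquad\int\alpha X=0,\qquad\int\beta=0,\qquad\int\beta^\top X=1 .
$$
Let $(P,z)$ be the first feature of frame $k$, with $P=(X,Z)$. Report $\Lambda_k=\mathbf I$ and
$$
y_{k,\perp}=-\frac{g_k(Z)\,\alpha(X)}{f(P)}\,z,\qquad
y_{k,3}=\frac{Z\,g_k(Z)\,\beta(X)^\top z}{f(P)}-\int_Dg_k .
$$
Integrating over the noise and $X$, and then using (17), gives
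$$
\mathbb E_py_k=p\int_D\frac{g_k(t)}{t-p_3}\,dt=p\,\big(1-\Phi_k(p_3)\big).
$$
By (16), the bias of $y_k$ is at most $Ck^{-\gamma/2}$ and its variance is at most $Ck^{1-\gamma}$. The frames are independent, so (4) gives
$$
\mathbb E_p|\hat p-p|^2\le\frac C{K^2}\Big[\Big(1+\sum_{k=1}^Kk^{-\gamma/2}\Big)^2+\sum_{k=1}^Kk^{1-\gamma}\Big]\le CK^{-\gamma}.\qquad∎
$$

## Appendix E: Analysis of the Closed-Form Updates

### A. Proof of Proposition 1

We have $\mathbb E[A(z_i)^\top\xi_i\mid P_i]=2\sigma^2e_3$. By (5), every summand of $\eta^{\rm s}-\Lambda^{\rm s}p$ therefore has mean zero.

Every summand of $\Lambda^{\rm s}$ has mean $\mathbb E[A(h)^\top A(h)]$, where $h=h(P,p)$. This matrix is positive definite, because $A(h)u=u_3h-u_\perp$ and $h$ is not almost surely constant. By compactness it is uniformly so on $\Theta$. The same argument applies to $F(p)$.

All summands are uniformly subexponential. By Bernstein's inequality, for a small constant $c_2>0$, both $\Lambda^{\rm s}\succeq c_2\ell\,\mathbf I$ and $|\eta^{\rm s}-\Lambda^{\rm s}p|\le c_2\ell t$ hold except with probability $Ce^{-c\ell t^2}$. This proves the tail bound. Projection onto the bounded convex set $\Theta$ does not increase the error. Integrating the tail shows that every fixed $L^a$ norm of $q-p$ is $O(\ell^{-1/2})$. ∎

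### B. Proof of Theorem 3

Write $F=F(p)$, and let $\|\cdot\|_a$ denote the $L^a$ norm. All bounds are uniform in $p$.

*Exact centering.* Fix a half $H$ and put $g=\sum_{i\in H}(Z_i-p_3)W_i\xi_i$. By (5),
$$
\eta_H-\Lambda_Hp=M^\top Qg-\sum t_i(Z_i-p_3)e_3. \tag{18}
$$
Condition on the landmarks and on the other half. Then $W_i$ and $Q$ are fixed, and $M$ is a fixed matrix plus $(\sum W_i\xi_i)e_3^\top$. The conditional mean of $M^\top Qg$ is therefore $\sum t_i(Z_i-p_3)e_3$. So (18) has mean exactly zero.

*One frame.* Given $q$, the matrices $M$ and $Q^{-1}-\mathbf I$ are sums of independent sub-Gaussian terms with means $F+O(|q-p|)$. The vector $g$ is a sum of centered sub-Gaussian terms. By Proposition 1, the quantity
$$
\big\|M/|H|-F\big\|+\big\|Q^{-1}/|H|-F\big\|+|g|/|H|
$$
is $O(n^{-1/2})$ in every fixed $L^a$ norm. It exceeds any fixed positive level with probability $O(e^{-cn})$.

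Choose this level small, and let $n$ be large. If neither half exceeds the level, then $\sum t_i=O(1)$ and the test in Step 4 is passed. Since $\|Q\|\le1$ always, all quantities in Steps 2 and 3 have moments bounded by powers of $n$. The exceptional event thus contributes $O(e^{-cn})$ to each fixed moment. It follows that
$$
\|M^\top Q-\mathbf I\|_8=O(n^{-1/2}),\qquad\|g\|_8=O(\sqrt n),\qquad\big\|\Lambda_H-|H|F\big\|_4=O(\sqrt n).
$$

The score of the half is the sum $g$ with $q$ replaced by $p$. Given the landmarks and $q$, its difference from $g$ is centered Gaussian with covariance $O(n|q-p|^2)$. This difference is $O(1)$ in $L^4$.

Let $s_k$ be the score of frame $k$. Combining these bounds with (18), the reported pair satisfies
$$
\Lambda_k(y_k-p)=s_k+r_k,\qquad\|r_k\|_4\le C,\qquad|\mathbb Er_k|\le Ce^{-cn},
$$
$$
\|\Lambda_k-nF\|_4\le C\sqrt n,\qquad\Lambda_k\succeq\lambda n\mathbf I .
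$$
For bounded $n$, these hold after enlarging $C$.

*All frames.* Put
$$
\Lambda=\sum_{k=0}^K\Lambda_k,\qquad s=\sum_{k=1}^Ks_k,\qquad r=\Lambda_0(y_0-p)+\sum_{k=1}^Kr_k .
$$
Then $\Lambda\succeq\lambda nK\,\mathbf I$ and $\|\Lambda-nKF\|_4\le CK\sqrt n$. By independence, $\|s\|_4\le C\sqrt{nK}$ and $\|r\|_2\le C(\sqrt K+Ke^{-cn})$. From (4),
$$
\hat p-p-(nKF)^{-1}s=\Lambda^{-1}r+\Lambda^{-1}(nKF-\Lambda)(nKF)^{-1}s .
$$
The $L^2$ norm of the right side is at most
$$
C\,(nK)^{-1/2}\,n^{-1/2}\big(1+\sqrt Ke^{-cn}\big).
$$
Finally, $s$ is centered with covariance $nKF$, so $\|(nKF)^{-1}s\|_2^2=\operatorname{tr}F^{-1}/(nK)$. The triangle inequality completes the proof. ∎
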